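# SEQUENTIAL RECOVERY OF ANALYTIC PERIODIC EDGES: A SHORT PROOF WITH THE SHARP EXPONENT

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the Golubev–Levit upper bound for the sup-norm risk of recovering an analytic edge from sequentially chosen noisy binary observations. The proof uses only uniform grids and allows a bounded number of wrong values on each. It also improves the exponent to that of the known lower bound.

Key words: binary images, analytic edges, sequential designs, noisy binary search, minimax risk.

2020 Mathematics Subject Classification: Primary 62G05; secondary 62L05, 62C20.

## 1. Introduction

**The model.** We work in the setting of Golubev and Levit [7]. The graph of an unknown function $f:[0,1]\to[0,1]$, called the edge, divides the unit square in two. At design points $X_k=(X_{k1},X_{k2})\in[0,1]^2$ one observes

$$Y_k=\mathbf 1\{X_{k2}\le f(X_{k1})\}\oplus\xi_k,\qquad k=1,\dots,n. \tag{1}$$

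Here $\oplus$ is addition modulo 2, and the $\xi_k\in\{0,1\}$ are independent with $\mathbf P\{\xi_k=0\}=p\in(\frac12,1]$. The design is sequential: $X_k$ may be any function of $Y_1,\dots,Y_{k-1}$.

The edge belongs to the class

$$\mathcal F=\Big\{f(x)=\sum_{k=-\infty}^{\infty}f_ke^{2\pi ikx}:\ |f_k|\le Le^{-2\gamma|k|},\ \ 0\le f\le1\Big\},$$

and the parameters $\gamma>0$, $L>0$ and $p$ are known. The condition $0\le f\le1$ says that the edge lies in the square, outside which it cannot be observed. In [7] this condition enters through the initial confidence band of the procedure.

Writing $\|\cdot\|$ for the sup-norm on $[0,1]$, we study the minimax risk

$$r_n(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|,$$

where the infimum is over all sequential designs and estimators $\hat f$. The bounds involve the capacity of the binary symmetric channel. With $u=2p-1$, it equals

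$$C=C(p)=\log2+p\log p+(1-p)\log(1-p)=\sum_{k=1}^\infty\frac{u^{2k}}{2k(2k-1)}. \tag{2}$$

## 2. An Upper Bound

**The noise-free case.** An informal count explains the design. Let

$$G_m=\{0,1/m,\dots,(m-1)/m\}.$$

Up to polynomial factors, the values of $f$ on $G_m$ determine $f$ with accuracy $e^{-\gamma m}$. Suppose that $f$ is already known with accuracy $e^{-\gamma(k-1)m}$. To reach accuracy $e^{-\gamma km}$, it is enough to make about $\gamma m/\log2$ bisections above each point of $G_{km}$. The steps $k=1,\dots,K$ then cost $n\approx\gamma K^2m^2/(2\log2)$ observations, and the final accuracy is about $\exp(-\sqrt{2\gamma n\log2})$. Each step passes only its estimate to the next one, so the grids need not be nested.

With noise, some of the values found on a grid will be wrong. The following proposition shows that a bounded number of such values costs only a polynomial factor.

**Proposition 1.** *For every integer $J\ge0$ there is a constant $a_J\ge1$, depending only on $J,\gamma,L$, with the following property. If $m>J$ and $f,g\in\mathcal F$ satisfy $|f-g|\le e^{-\gamma m}$ at all but at most $J$ points of $G_m$, then*

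$$\|f-g\|\le a_J\,m^{J+1}e^{-\gamma m}.$$

That oversampled trigonometric polynomials correct errors, as Reed–Solomon codes do, goes back to Wolf [13] and Marshall [11]. The proof in the Appendix uses the usual tool of that subject, a polynomial vanishing at the exceptional points; cf. Selva [12].

**One cross-section with noisy data.** Let $\theta$ be an unknown element of a known set $\Theta$ of consecutive integers. For any $t\in\Theta$ we may ask whether $\theta\ge t$. Each answer is correct with probability $p$, independently of the past.

**Proposition 2.** *For every $\eta>0$ there is an integer $b\ge1$, depending only on $\eta$, with the following property. If $M\ge2$ and $|\Theta|\le M$, then some deterministic search asks at most*

$$\frac{(1+\eta)\log M+b}{C(p)}$$

*questions and, for every $\theta\in\Theta$, fails to return $\theta$ with probability at most $bM^{-1/b}$.*

Results of this kind are well known. Search at the posterior median is due to Horstein [9]. For its analysis and variants see Burnashev and Zigangirov [2], Dereniowski, Łukasiewicz and Uznański [5], and Gretta and Price [8]. A complete proof is given in the Appendix. It takes from [8] both the update rule and the idea of retesting a short list of frequent medians.

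**The general case.** Korostelev [10] recovered edges of finite smoothness by searching in cross-sections and interpolating the results; see also Castro and Nowak [3]. For analytic edges, the main theorem of Golubev and Levit ([7], Theorem 2) provides, for every $\varepsilon>0$, a design and an estimator whose risk is at most

$$c(\varepsilon)\sqrt n\,\exp\big\{-(1-\varepsilon)\sqrt{2r(p)\gamma n}\big\}, \tag{3}$$

with $c(\varepsilon)$ independent of $n$ and $p$. Here $r(p)$ is the fixed point of the Burnashev–Zigangirov reliability function. That function is defined on $(0,C(p)]$, so $r(p)\le C(p)$. For example, $r(0.9)\approx0.112$ and $C(0.9)\approx0.368$. Hence (3) is contained in the following result.

**Theorem 1.** *For every $\varepsilon>0$, $n\ge1$ and $p\in(\frac12,1]$, there are a deterministic sequential design and an estimator $f^*$ such that*

$$\sup_{f\in\mathcal F}\mathbf E_f\|f^*-f\|\le c(\varepsilon)\exp\big\{-(1-\varepsilon)\sqrt{2C(p)\gamma n}\big\}, \tag{4}$$

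*where $c(\varepsilon)$ depends only on $\varepsilon$, $\gamma$ and $L$.*

For $p=1$ this exponent was obtained in [7], Remark 1. For $p<1$, Remark 2 of that paper anticipates that (3) can be improved. We know of no other proof of (3), and of no earlier improvement.

From [7] we keep the idea of working in finitely many steps, each of which searches near the preceding estimate. Batches of measurements recentred at the current estimate also appear in one-bit compressed sensing (Baraniuk et al. [1]). Letting an outer code correct the failures of an inner procedure that works near capacity is Forney's concatenation principle [6].

Theorem 1 is proved in Section 4. Section 3 shows that its exponent is sharp and is not needed for the proof.

## 3. A Lower Bound

**Theorem 2** (Golubev and Levit [7], Theorem 3). *There is a constant $c=c(\gamma,L)>0$ such that*

$$r_n(\mathcal F)\ge c\,n^{-1}\exp\big\{-\sqrt{2C(p)\gamma n}\big\}.$$

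We recall their argument in order to check that it respects the condition $0\le f\le1$.

*Proof.* Put $\lambda=2\gamma+\sqrt{2\gamma(Cn+2)}$ and $\delta=L'e^{-\lambda}$. Consider the real functions with $f_0=\min(L,\frac12)$ such that, for each $k\ge1$, the real and imaginary parts of $f_k$ are multiples of $\delta$ in $[0,L'e^{-2\gamma k}]$. If $L'=L'(\gamma,L)>0$ is small enough, they all belong to $\mathcal F$. Any two of them are at distance at least $\delta$, and their number $N$ satisfies

$$\log N\ge2\sum_{k\ge1}(\lambda-2\gamma k)_+\ge\frac{(\lambda-2\gamma)^2}{2\gamma}=Cn+2.$$

Choose $f$ uniformly among them. Under any sequential design, the mutual information between $f$ and the data is at most $Cn$ (Cover and Thomas [4], Section 8.12). By Fano's inequality, any rule for identifying $f$ errs with probability at least $1-(Cn+\log2)/\log N\ge1/(n+2)$. Applying this to the member of the family nearest to $\hat f$ gives $r_n(\mathcal F)\ge\delta/(2n+4)$. $\square$

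Together, Theorems 1 and 2 show that for every $p\in(\frac12,1]$

$$\lim_{n\to\infty}\frac{\log r_n(\mathcal F)}{\sqrt n}=-\sqrt{2C(p)\gamma}.$$

## 4. Recovery by Successive Refinement

**Proof of Theorem 1.** Let $K=\lceil3/\varepsilon\rceil$, take $b$ from Proposition 2 with $\eta=1/K$, and put $J=bK$. These integers depend only on $\varepsilon$. Set

$$m=\Big\lfloor\frac{\sqrt{2Cn/\gamma}}{K+2}\Big\rfloor,\qquad \delta_k=e^{-\gamma km},\qquad A=a_{2J}(Km)^{2J+1},\qquad M=4Ae^{\gamma m}.$$

Since $(K-1)/(K+2)\ge1-\varepsilon$, we have

$$(1-\varepsilon)\sqrt{2C\gamma n}\le\gamma(K-1)(m+1). \tag{5}$$

We prove (4) with $c(\varepsilon)=e^{\gamma Km_0}$, where $m_0>2J$ is a sufficiently large integer depending only on $\varepsilon,\gamma,L$. If $m<m_0$, the right-hand side of (4) is at least 1 by (5), and $f^*=0$ suffices. Assume therefore that $m\ge m_0$.

*The procedure.* Start with $g_0=0$. Step $k$, for $k=1,\dots,K$, has two parts.

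- For each $x\in G_{km}$, apply the search of Proposition 2 to $\theta_x=\lfloor f(x)/\delta_k\rfloor$, using the set
$$\Theta_x=\big\{\lfloor y/\delta_k\rfloor:\ 0\le y\le1,\ |y-g_{k-1}(x)|\le A\delta_{k-1}\big\}.$$
This set consists of at most $2Ae^{\gamma m}+2\le M$ consecutive integers. The question whether $\theta_x\ge t$ is answered by an observation (1) at the point $(x,t\delta_k)$ of the square. Each search has its own block of observations, fixed in advance. Denote its result by $\hat\theta_x$.

- Choose any $g_k\in\mathcal F$ such that $\lfloor g_k(x)/\delta_k\rfloor=\hat\theta_x$ at all but at most $J$ points of $G_{km}$. If there is no such function, put $g_k=0$.

The estimator is $f^*=g_K$. The data take finitely many values, so no question of measurability arises.

*The number of observations.* There are $mK(K+1)/2$ searches, and $\log M=\gamma m+O(\log m)$. By Proposition 2, together they use at most

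$$\frac{\gamma(K+1)^2m^2+O(m\log m)}{2C}\le\frac{\gamma(K+2)^2m^2}{2C}\le n$$

observations. The implied constants depend only on $\varepsilon,\gamma,L$, so the first inequality holds once $m_0$ is large enough.

*The risk.* Call $g_k$ accurate if $\|g_k-f\|\le A\delta_k$. Since $A\ge1$, the function $g_0$ is accurate.

Condition on any outcome of the first $k-1$ steps for which $g_{k-1}$ is accurate. Then $\theta_x\in\Theta_x$ for every $x\in G_{km}$. The searches of step $k$ therefore fail independently, each with probability at most $bM^{-1/b}\le be^{-\gamma m/b}$. A union bound over sets of $J$ grid points shows that more than $J$ searches fail with probability at most

$$(Km)^J\big(be^{-\gamma m/b}\big)^J=(Kmb)^J\delta_K. \tag{6}$$

Suppose that at most $J$ searches fail. Then $f$ itself meets the requirement on $g_k$, so the chosen $g_k$ meets it too. Hence $|g_k-f|\le\delta_k$ at all but at most $2J$ points of $G_{km}$. By Proposition 1, $g_k$ is accurate.

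Summing (6) over the $K$ steps and using $\|g_K-f\|\le1$, we obtain

$$\mathbf E_f\|f^*-f\|\le\big[A+K(Kmb)^J\big]e^{-\gamma Km}\le e^{-\gamma(K-1)m}.$$

The last inequality holds for large $m_0$, because the bracket is a polynomial in $m$ determined by $\varepsilon,\gamma,L$. Together with (5), this proves (4). $\square$

**Remark 1.** The procedure of [7] visits each cross-section once and keeps its value to the end. This requires interpolation on unions of shifted grids, which is handled there by multi-channel sampling. A single failed search can also spoil the estimate. Its effect is controlled by nested confidence bands and by balancing the sample sizes of the steps against the reliability function.

None of these tools is needed above. Each step uses a fresh uniform grid, and all searches have the same budget. The error exponent $1/b$ of the search may be arbitrarily small, because (6) multiplies it by $J$. This lets the searches run near capacity, which is why $C(p)$ replaces $r(p)$.

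## 5. Appendix

**5.1. Proof of Proposition 1.** Let $d\ge0$ be the largest integer with $2d+J<m$, and let $T$ be the part of the Fourier series of $f-g$ with frequencies $|k|\le d$. Since $2(d+1)\ge m-J$,

$$\|f-g-T\|\le4L\sum_{k>d}e^{-2\gamma k}\le c_1e^{-\gamma m},\qquad c_1=\frac{4Le^{\gamma J}}{1-e^{-2\gamma}}.$$

Thus $|T|\le\rho:=(1+c_1)e^{-\gamma m}$ on $G_m\setminus B$, for some set $B\subset G_m$ of $J$ points. Define algebraic polynomials $P$ and $Q$ by

$$P(e^{2\pi ix})=e^{2\pi idx}\,T(x),\qquad Q(z)=P(z)\prod_{x\in B}(z-e^{2\pi ix}).$$

Then $\deg Q<m$, and $|Q(\omega)|\le2^J\rho$ at every $m$th root of unity $\omega$. The coefficients of $Q$ equal $m^{-1}\sum_\omega Q(\omega)\omega^{-k}$, so they too are at most $2^J\rho$ in modulus.

Now divide out the $J$ linear factors one at a time. If $U(z)=(z-\zeta)V(z)$ with $|\zeta|=1$ and $\deg U<m$, then the coefficients satisfy $V_k=\sum_{j>k}U_j\zeta^{j-k-1}$. Each division thus multiplies the largest modulus of a coefficient by at most $m$. The coefficients of $P$ are therefore bounded by $(2m)^J\rho$, and

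$$\|f-g\|\le\|T\|+\rho\le m(2m)^J\rho+\rho\le(2m)^{J+1}\rho.$$

This is the assertion, with $a_J=2^{J+1}(1+c_1)$. $\square$

**5.2. Proof of Proposition 2.** Choose an integer $l\ge4$ with $(l+1)/(l-3)\le1+\eta$, and put

$$b=l(l+1),\qquad s=\frac1l,\qquad R=\Big\lceil\frac{\log M}{l(l-3)C}\Big\rceil.$$

The search spends $l^2R$ questions on selecting candidates and at most $lR$ on testing them. Since $C\le1$, the total $bR$ is within the stated bound.

*Selection.* Keep a probability distribution $w$ on $\Theta$, initially uniform. Before each question, let $j$ be its median, that is, the first point at which the cumulative weight reaches $\frac12$. Let $W_-$ and $W_+$ be the total weights strictly below and strictly above $j$. Then $w(j)>0$ and $W_\pm\le\frac12$, so

$$\kappa(j):=\frac{|W_+-W_-|}{w(j)}\le1.$$

Put $\kappa(t)=1$ for $t\ne j$. Ask whether $\theta\ge j$ if $W_-\ge W_+$, and whether $\theta\ge j+1$ otherwise. Multiply $w(t)$ by $1+u\kappa(t)$ if $t$ agrees with the answer, and by $1-u\kappa(t)$ if it does not. The sum of $\kappa(t)w(t)$ is the same on the two sides of the question, so $w$ remains a probability distribution.

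At each question, $w(\theta)$ is multiplied by $1+u\kappa(\theta)\sigma$, where $\sigma=1$ for a correct answer and $\sigma=-1$ for a wrong one. This factor is almost surely positive, also when $p=1$. The binomial series and (2) give

$$\begin{aligned}
\mathbf E(1+u\sigma)^{-s}&=\frac{(1+u)^{1-s}+(1-u)^{1-s}}2\\
&=1-s(1-s)\sum_{k\ge1}\frac{u^{2k}}{(2k)!}\prod_{h=1}^{2k-2}(h+s)\le1-s(1-s)C.
\end{aligned}$$

By convexity in $\kappa$, we also have $\mathbf E(1+u\kappa\sigma)^{-s}\le1$ for all $\kappa\in[0,1]$.

Let $\tau$ count the questions so far at which the median differed from $\theta$. At these questions $\kappa(\theta)=1$. Hence $w(\theta)^{-s}e^{s(1-s)C\tau}$ is a supermartingale, with initial value at most $M^s\le e^{(l-3)CR}$. Since $w(\theta)\le1$, Markov's inequality shows that after $l^2R$ questions

$$\mathbf P\{\tau>l(l-1)R\}\le\exp\Big\{(l-3)CR-\frac{(l-1)^2}{l}CR\Big\}\le e^{-CR}. \tag{7}$$

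Call a point a candidate if it was the median at least $lR$ times. There are at most $l$ candidates, and outside the event in (7), $\theta$ is one of them.

*Testing.* For each candidate $t$, ask $R$ times whether $\theta\ge t$. Return the largest candidate that receives a majority of positive answers, or $\min\Theta$ if there is none. By Chernoff's bound and (2), a given vote is wrong or tied with probability at most

$$\big(2\sqrt{p(1-p)}\big)^R=(1-u^2)^{R/2}=\exp\Big\{-R\sum_{k\ge1}\frac{u^{2k}}{2k}\Big\}\le e^{-CR}.$$

If $\theta$ is a candidate and all votes are correct, the search returns $\theta$. Since $CR\ge b^{-1}\log M$, the probability of failure is at most $(l+1)e^{-CR}\le bM^{-1/b}$. $\square$
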